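# Comparing the infimal convolution and the modified infimal convolution of total variation functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an infimal convolution of first- and higher-order total variation functionals, the gradient can be placed inside or outside the convolution. We determine how far apart the two resulting regularizers can be, for every homogeneous differential operator with constant coefficients in the plane. On images of bandwidth $N$, their largest ratio is bounded, or of order $\log\log N$, or of order $\log N$, or at least of order $N$. Three orders of vanishing of the symbol decide which case occurs. In particular, total generalized variation and the Chambolle–Lions functional are equivalent uniformly in their weights. For the two finite difference models treated by Boţ and Hendrich, we obtain an explicit constant that is independent of the grid and has the sharp dependence on the directional weights.

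## 1 Introduction

Chambolle and Lions [8] proposed the infimal convolution of first- and second-order total variation (ICTV) as a remedy for staircasing. Setzer, Steidl and Teuber [16] modified it by decomposing the gradient of the image instead of the image itself. Their modification is closely related to the total generalized variation (TGV) of Bredies, Kunisch and Pock [5].

Both constructions have the form $((g\circ K)\,\square\,(l\circ M))(Lx)$, for which splitting methods were developed by Becker and Combettes [1] and by Boţ and Hendrich [2]. In the first construction the gradient is a factor of $K$ and $M$, and in the second it is $L$. Boţ and Hendrich solve both denoising problems, with a second-order term that contains no mixed derivative, and see no difference between the reconstructions. This suggests asking how much the position of the gradient can matter.

**Problem 1.1.** Let $k\ge1$, and let $\mathcal A=\sum_{|\gamma|=k}A_\gamma\partial^\gamma$, with $A_\gamma\in\mathbb R^{d\times2}$, act on vector fields on the torus $\mathbb T^2$. Write $\|\cdot\|$ for the total variation norm of a measure, which is the $L^1$ norm for functions. For $t>0$ set
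$$
\mathrm{IC}_t(u)=\inf_v\big\{\|\nabla(u-v)\|+t\|\mathcal A\nabla v\|\big\},\qquad
\mathrm{MIC}_t(u)=\inf_w\big\{\|\nabla u-w\|+t\|\mathcal Aw\|\big\}.
$$
Taking $w=\nabla v$ shows that $\mathrm{MIC}_t\le \mathrm{IC}_t$. Determine the growth of the least constant $\Gamma(N)$ such that
$$
\mathrm{IC}_t(u)\le\Gamma(N)\,\mathrm{MIC}_t(u)
$$
for all $t>0$ and all trigonometric polynomials $u$ with frequencies $|\xi|\le N$.

We show that $\Gamma(N)$ is bounded, of order $\log\log N$, of order $\log N$, or at least of order $N$. All four cases occur for first-order operators. In the last case we find the exact power of $N$ when the degenerate directions are rational. The operator $(\partial_1w_1,\partial_2w_2)$, which underlies [2], belongs to the first case although it is not elliptic.

The two discrete models are known to coincide in one dimension and to differ in two [16]. After adding the $L^1$ norm, both TGV and ICTV are equivalent to the $BV$ norm, with constants depending on the weights (see [4, 6]). For general first-order operators, $\mathrm{MIC}_t$ was studied by Brinkmann, Burger and Grah [7], who obtain ICTV and the model of [9] as limiting cases. Davoli, Fonseca and Liu [10] studied it under compactness and ellipticity assumptions. We are not aware of an earlier converse to $\mathrm{MIC}_t\le\mathrm{IC}_t$ that is uniform in $t$, nor of an earlier estimate of the rate at which it fails.

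In the language of interpolation, boundedness of $\Gamma$ says that gradients form a $K$-closed subcouple (cf. [3, 15]). For elliptic $\mathcal A$, this is close to the classical theory of $K$-functionals [11]. The main work lies in the degenerate operators. Our $\log\log N$ lower bound adapts the Riesz product approach of Kazaniecki and Wojciechowski [12] to Ornstein's non-inequality [14]. Where they use an inequality of Latała [13], we use an explicit test polynomial.

Section 2 introduces the invariants of the symbol and two lemmas. The classification is proved in Section 3 and applied to known regularizers in Section 4. Section 5 treats the finite difference models of [2].

## 2 Notation and preliminaries

The torus $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$ carries the normalized Haar measure. The infima in Problem 1.1 run over distributions, and the norm of a distribution that is not a measure is $+\infty$. We allow complex-valued functions. By passing to real and imaginary parts, one sees that this changes $\Gamma(N)$ by at most a factor of two. We write $\|\hat\mu\|_*:=\|\mu\|$. In Sections 2–4, the constants implied by $\lesssim$ and $\asymp$ depend only on $\mathcal A$.

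Let $A(\xi)=\sum A_\gamma\xi^\gamma$ and $\xi^\perp=(-\xi_2,\xi_1)$, and put
$$
b(\xi)=A(\xi)\xi,\qquad c(\xi)=A(\xi)\xi^\perp .
$$
If $b\equiv0$, then both regularizers vanish, so **we assume $b\not\equiv0$ throughout**. Where $b\neq0$, we decompose
$$
c=\beta b+c_\perp,\qquad \beta=\langle b,c\rangle/|b|^2 .
$$
Let $\wedge^2A$ be the vector of $2\times2$ minors of $A$. Then $|b|\,|c_\perp|=|\xi|^2|\wedge^2A|$.

For a unit vector $e$ and a homogeneous polynomial $F$, let $\operatorname{ord}_eF\in\{0,1,\dots,\infty\}$ be the order of vanishing of $s\mapsto F(e+se^\perp)$ at $0$. Define
$$
p(e)=\operatorname{ord}_eA,\qquad m(e)=\operatorname{ord}_eb,\qquad n(e)=\operatorname{ord}_e(\wedge^2A)-m(e).
$$
Thus, for unit vectors $\xi$ at a small angle $s>0$ from the line $\mathbb Re$,
$$
|b|+|c|\asymp s^{p(e)},\qquad |b|\asymp s^{m(e)},\qquad |c_\perp|\asymp s^{n(e)}, \tag{2.1}
$$
where $s^\infty=0$. We set
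$$
\delta(e)=\min\{m(e),n(e)\}-p(e)\ge0,\qquad \delta_*=\max_e\delta(e),\qquad n_*=\max_en(e).
$$
Note that $n_*=\infty$ if and only if $\wedge^2A\equiv0$.

A *symbol of degree* $\sigma$ is a homogeneous rational function of degree $\sigma$ on $\mathbb R^2$, possibly matrix-valued. Removable singularities are understood to be removed. A symbol is *regular* if it has no pole outside the origin.

Suppose that $h$ has degree $\sigma$ and poles of order at most $I$ on the distinct lines $\ker\ell_j$, where the $\ell_j$ are linear forms. Then
$$
h=h_0+\sum_j\sum_{i=1}^I\ell_j^{-i}h_{j,i}, \tag{2.2}
$$
where $h_0$ is regular of degree $\sigma$, and $h_{j,i}$ is regular of degree $\sigma+i$ and constant if $\sigma+i=0$. To see this, subtract the leading singular terms one at a time. For a unit vector $e$ on the line, take as numerators constant multiples of powers of $\langle e,\xi\rangle$ or of $\langle e,\xi\rangle/|\xi|^2$.

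Let $\mathcal B$ be the Banach algebra of Fourier transforms of finite measures on $\mathbb R^2$. Its norm is invariant under dilations, and $\|h\hat\mu\|_*\lesssim\|h\|_{\mathcal B}\|\mu\|$ holds on every flat torus. We write $F_T=F(\cdot/T)$ for dilates.

Fix a smooth function $\chi$ that equals $1$ for $|\xi|\le1$ and $0$ for $|\xi|\ge2$. For a regular symbol $h$ of degree $\sigma$, scaling gives
$$
\|h(\chi_{2T}-\chi_T)\|_{\mathcal B}=C_hT^\sigma. \tag{2.3}
$$
Summing over dyadic $T$ shows that $(1-\chi)h\in\mathcal B$ when $\sigma<0$. Likewise, if $\phi\in C_c^\infty(\mathbb R)$ equals $1$ near $0$ and $\ell$ is a nonzero linear form, then $\phi(\ell)$, $\ell\phi(\ell)$ and $(1-\phi(\ell))\ell^{-i}$, $i\ge1$, belong to $\mathcal B$.

Let $Z=\bigcup_j\ker\ell_j$ be a finite union of lines containing the zeros of $b$ and, if $n_*<\infty$, those of $\wedge^2A$. Choose $\phi$ with support so small that the supports of the $\phi(\ell_j)$ are disjoint outside the unit disc. Put
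$$
S=(1-\chi)\sum_j\phi(\ell_j),\qquad U=(1-\chi)\prod_j(1-\phi(\ell_j)).
$$
Then $S,U\in\mathcal B$ and $\chi+S+U=1$. The function $S$ is supported in strips around $Z$, while $U$ vanishes near $Z$.

**Lemma 2.1.** *Let $h$ be a symbol whose poles lie in $Z$.*

(a) *If $h$ is regular of degree $0$, then $Sh\in\mathcal B$.*

(b) *If $h$ has degree $-k$ and poles of order at most $k$, then $Uh\in\mathcal B$.*

(c) *There are $C,\varrho>0$ such that $\|Uh\chi_T\|_{\mathcal B}\le CT^\varrho$ for all $T\ge1$.*

*Proof.* (a) The symbol $h$ has a constant value $h^{(j)}$ on $\ker\ell_j\setminus\{0\}$. Hence $h=h^{(j)}+\ell_jg_j$, with $g_j$ regular of degree $-1$. Therefore
$$
(1-\chi)\phi(\ell_j)h=(1-\chi)\phi(\ell_j)h^{(j)}+[\ell_j\phi(\ell_j)]\,[(1-\chi)g_j]\in\mathcal B .
$$

(b), (c) Use (2.2), and write
$$
U\ell_j^{-i}h_{j,i}=[(1-\chi)h_{j,i}]\,[(1-\phi(\ell_j))\ell_j^{-i}]\prod_{j'\ne j}(1-\phi(\ell_{j'})).
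$$
In (b), each of $h_0$ and $h_{j,i}$ has negative degree or is constant, so all terms belong to $\mathcal B$. In (c), estimate $(1-\chi)h_0\chi_T$ and $(1-\chi)h_{j,i}\chi_T$ by summing (2.3). ∎

The next lemma provides a projection onto gradients that is adapted to $\mathcal A$.

**Lemma 2.2.** *There is an $\mathbb R^d$-valued symbol $r$ of degree $-k-1$, with $\langle r,b\rangle=1$, such that*
$$
q=r^TA,\qquad \Pi=\xi q,\qquad R=br^T
$$
*have poles of order at most $\delta(e)$ in each direction $e$. With $H=\mathrm{Id}-\Pi$, one has*
$$
H^2=H,\qquad H\xi=0,\qquad Rb=b,\qquad RA=bq=A\Pi. \tag{2.4}
$$
*If $\delta_*=0$, then the following also hold.*

(a) *The poles of $r$ have order at most $m(e)$.*

(b) *On the unit circle, $|AH|\lesssim|c_\perp|$.*

(c) *If $n_*<\infty$, then $H=GA$ for a symbol $G$ of degree $-k$ whose poles have order at most $n(e)$.*

*Proof.* Take
$$
r=\frac{(|b|^2+|c|^2)b-\langle b,c\rangle c}{|b|^2(|b|^2+|c_\perp|^2)}.
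$$
Since $|b|^2|c|^2-\langle b,c\rangle^2=|b|^2|c_\perp|^2$, we have
$$
q\xi=\langle r,b\rangle=1,\qquad q\xi^\perp=\langle r,c\rangle=\frac{\langle b,c\rangle}{|b|^2+|c_\perp|^2},\qquad |b||r|\le\frac{|b|^2+|c||c_\perp|}{|b|^2+|c_\perp|^2}.
$$
On the unit circle, both $|q|$ and $|R|$ are therefore $\lesssim1+|c|/(|b|+|c_\perp|)$. By (2.1), this is $\lesssim s^{-\delta(e)}$ near $e$. The identities (2.4) follow from $\langle r,b\rangle=1$.

Now let $\delta_*=0$. Then $|b||r|$ is bounded, which gives (a). For (b), note that $AH\xi=0$ and $AH\xi^\perp=(\mathrm{Id}-R)c=(\mathrm{Id}-R)c_\perp$. For (c), take $G=(H\xi^\perp)c_\perp^T/|c_\perp|^2$ and check the identity on $\xi$ and $\xi^\perp$. ∎

## 3 The comparison of the two regularizers

**Theorem 3.1.** *For Problem 1.1, the following statements hold as $N\to\infty$.*

(i) *If $\delta_*=0$ and $n_*\le k$, then $\Gamma(N)$ is bounded. More precisely, $\mathrm{IC}_t(u)\lesssim\mathrm{MIC}_t(u)$ for all $t>0$ and all $u\in L^2(\mathbb T^2)$.*

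(ii) *If $\delta_*=0$ and $k<n_*<\infty$, then $\Gamma(N)\asymp\log\log N$.*

(iii) *If $\delta_*=0$ and $n_*=\infty$, then $\Gamma(N)\asymp\log N$.*

(iv) *If $\delta_*\ge1$, then $\Gamma(N)\gtrsim N^{\delta_*}$. If every direction $e$ with $\delta(e)>0$ is parallel to an integer vector, then $\Gamma(N)\asymp N^{\delta_*}$.*

*In* (ii) *and* (iii), *the lower estimates hold already for the single value $t=1$.*

The proof occupies the next two subsections.

### 3.1 Upper estimates

Given $u$ and $w$, put
$$
\mu=\nabla u-w,\qquad \nu=i^{-k}\mathcal Aw,\qquad E=\|\mu\|+t\|\nu\|,
$$
and assume $E<\infty$. Then $\hat\nu=A\hat w$, so
$$
ib\hat u=A\hat\mu+\hat\nu. \tag{3.1}
$$
At every nonzero frequency where $q$ and $R$ have no pole, multiplying by $R$ gives
$$
ib\hat u=bq\hat\mu+R\hat\nu. \tag{3.2}
$$
We shall construct $z$ such that $v=u-z$ is a good competitor for $\mathrm{IC}_t(u)$. Note that $\|\mathcal A\nabla v\|=\|b\hat v\|_*$.

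If the frequencies of $u$ satisfy $|\xi|\le N$, we may replace $\hat w$ by $\chi_N\hat w$. This increases $E$ by at most a constant factor, and the frequencies of $\mu$ and $\nu$ then satisfy $|\xi|\le2N$.

*Proof of the upper estimates in* (i) *and* (ii). Let $\tau=t^{1/k}$. Replacing $u$ and $w$ by $\tau^{-1}u(\tau\,\cdot)$ and $w(\tau\,\cdot)$, we may assume that $t=1$ and that the frequency lattice is $\tau\mathbb Z^2$. No constant below depends on $\tau$.

*Step 1.* We claim that
$$
\|(1-\chi)H\hat\mu\|_*\lesssim
\begin{cases}E&\text{in case (i)},\\ E\log\log N&\text{in case (ii)}.\end{cases} \tag{3.3}
$$
Since $H\xi=0$, we have $H\hat\mu=-H\hat w=-G\hat\nu$ outside $Z$. Hence
$$
(1-\chi)H\hat\mu=SH\hat\mu-UG\hat\nu .
$$
In case (i), the claim follows from Lemma 2.1(a) and (b).

In case (ii), we use wider strips at higher frequencies. For $\Lambda\ge1$ and $T\ge2$, homogeneity gives
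$$
(\chi_{\Lambda T}-\chi_\Lambda)H\hat\mu=\chi_{\Lambda T}(SH)_\Lambda\hat\mu-\Lambda^{-k}(UG\chi_T)_\Lambda\hat\nu .
$$
By Lemma 2.1(a) and (c), the norm of this expression is $\lesssim(1+\Lambda^{-k}T^\varrho)E$. For $T=2\Lambda^{k/\varrho}$, it is $\lesssim E$.

Set $\Lambda_0=\max\{1,\tau/2\}$ and $\Lambda_{j+1}=2\Lambda_j^{1+k/\varrho}$. On the lattice we have $\chi=\chi_{\Lambda_0}$. Moreover,
$$
\Lambda_j/\Lambda_0\ge2^{(1+k/\varrho)^{j-1}}\qquad(j\ge1).
$$
After $O(\log\log N)$ steps, $\Lambda_j\ge4N\Lambda_0\ge2\tau N$, and then $\chi_{\Lambda_j}=1$ on the spectrum of $\mu$. Summing the blocks proves (3.3).

*Step 2.* We can write $r=r_0+r_1$, where $br_0^T$ is a constant matrix and $r_1$ has poles of order at most $k$. If $m(e)\le k$ for all $e$, take $r_0=0$. Otherwise, since $b$ has degree $k+1$, we have $b=\ell^{k+1}b_0$ for a linear form $\ell$ and a constant vector $b_0$. Then $\ell^{k+1}r$ is regular of degree $0$, and we take $r_0$ to be $\ell^{-k-1}$ times its value on $\ker\ell$.

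Define $z$ and $v=u-z$ by
$$
i\hat z=(1-\chi)q\hat\mu+Ur_1^T\hat\nu .
$$
Then
$$
\widehat{\nabla z}=(1-\chi)\hat\mu-(1-\chi)H\hat\mu+U\xi r_1^T\hat\nu .
$$
Adding $\chi$ times (3.1) to $1-\chi$ times (3.2), and subtracting $ib\hat z$, we also obtain
$$
ib\hat v=\chi(A\hat\mu+\hat\nu)+SR\hat\nu+Ubr_0^T\hat\nu .
$$
By Lemma 2.1, the multipliers $U\xi r_1^T$ and $SR$ belong to $\mathcal B$. So do $\chi A$ and $Ubr_0^T$. Consequently,
$$
\|\nabla(u-v)\|+\|\mathcal A\nabla v\|\lesssim E+\|(1-\chi)H\hat\mu\|_* .
$$
It remains to apply (3.3) and take the infimum over $w$. ∎

*Proof of the upper estimates in* (iii) *and* (iv). We work on $\mathbb Z^2$. Let $\ker\ell_j$ now run over the lines with $\delta(e)>0$; in case (iii) there are none. Let $\Theta$ be the indicator of the nonzero lattice points outside these lines.

Since the lines are rational, each $\ell_j$ takes a discrete set of values on $\mathbb Z^2$. For $\phi$ with sufficiently small support, we therefore have
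$$
\Theta=(1-\chi_{1/2})\prod_j(1-\phi(\ell_j))\quad\text{on }\mathbb Z^2.
$$
Define $i\hat z=\Theta q\hat\mu$ and $v=u-z$. As $b$ vanishes on the excluded lines, (3.2) gives
$$
\widehat{\nabla z}=\Theta\Pi\hat\mu,\qquad ib\hat v=\Theta R\hat\nu .
$$
Decompose $\Pi$ and $R$ as in (2.2), and sum (2.3) over the dyadic scales between $1/2$ and a constant multiple of $N$. The regular parts contribute $O(\log N)$, and a term containing $\ell_j^{-i}$ contributes $O(N^i)$. Since $i\le\delta_*$, we obtain
$$
\|\nabla(u-v)\|+t\|\mathcal A\nabla v\|\lesssim(\log N+N^{\delta_*})E .
$$
This is the required estimate in both cases. ∎

### 3.2 Lower estimates

*Proof of the lower estimate in* (iv). Let $\delta(e)=\delta_*$, and write $p,m,n$ for the orders at $e$. Let $\xi\in\mathbb Z^2$ make a small angle $s>0$ with $e$. Since $m,n>p$, (2.1) gives $|\beta(\xi)|\asymp s^{p-m}$. Put
$$
u=e^{i\langle\xi,x\rangle},\qquad w=i(\xi-\xi^\perp/\beta)u,\qquad t=|\xi|/|b(\xi)|.
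$$
We have $A(\xi)(\xi-\xi^\perp/\beta)=-c_\perp/\beta$, and therefore
$$
\mathrm{MIC}_t(u)\le\frac{|\xi|}{|\beta|}\Big(1+\frac{|c_\perp|}{|b|}\Big)\lesssim|\xi|(s^{m-p}+s^{n-p})\lesssim|\xi|s^{\delta_*}.
$$
On the other hand, for every $v$,
$$
\|\nabla(u-v)\|+t\|\mathcal A\nabla v\|\ge|\xi|\big(|1-\hat v(\xi)|+|\hat v(\xi)|\big)\ge|\xi|.
$$
Thus
$$
\Gamma(|\xi|)\gtrsim s^{-\delta_*}. \tag{3.4}
$$
Take for $\xi$ a lattice point nearest to $\frac N2e+2e^\perp$. Then $|\xi|\le N$ and $s\asymp1/N$ for large $N$. ∎

*Proof of the lower estimate in* (iii). Here $c_\perp\equiv0$, so $AH=0$ by Lemma 2.2(b). Also $m(e)=p(e)\le k$ for all $e$.

The matrix $\Pi(\xi)$ has rank one and fixes $\xi$, so it is not constant. Choose a coordinate vector $a$ such that some component $h$ of $\Pi a$ is not constant, and define
$$
\hat\mu=(\chi_{N/2}-\chi_{1/2})a,\qquad i\hat u=q\hat\mu,\qquad w=\nabla u-\mu .
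$$
Then $\|\mu\|\lesssim1$ and $\hat w=-H\hat\mu$. Hence $\mathcal Aw=0$ and $\mathrm{MIC}_1(u)\lesssim1$.

We next show that $\|\nabla u\|\gtrsim\log N$. Away from the origin, the inverse Fourier transform of $h$ is a smooth function $K$, homogeneous of degree $-2$. It is not zero, because $h$ is not constant. Let $K^{(T)}$ be the inverse transform of $h\chi_T$. The inverse transform of $(1-\chi)h$ decays rapidly at infinity, so scaling gives
$$
|K^{(T)}(x)-K(x)|\lesssim T^{-1}|x|^{-3}\qquad(|x|\ge1/T).
$$
One component of $\nabla u$ is $(2\pi)^2$ times the periodization of $K^{(N/2)}-K^{(1/2)}$. For $2/N\le|x|\le1$, this periodization equals
$$
K(x)+O(N^{-1}|x|^{-3})+O(1).
$$
Integrating over this annulus gives $\|\nabla u\|\gtrsim\log N$ for large $N$.

Finally, for every $v$,
$$
\widehat{\nabla u}=(\chi+S)\Pi\hat\mu+U\,\widehat{\nabla(u-v)}+U\xi r^T(ib\hat v).
$$
The term $\chi\Pi\hat\mu$ has a bounded number of nonzero coefficients, all bounded. By Lemmas 2.1 and 2.2(a), both $S\Pi$ and $U\xi r^T$ belong to $\mathcal B$. Therefore $\|\nabla u\|\lesssim1+\mathrm{IC}_1(u)$, and so $\mathrm{IC}_1(u)\gtrsim\log N$. ∎

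*Proof of the lower estimate in* (ii). Choose $e$ with $n(e)\ge k+1$. The nonzero polynomial $\wedge^2A$ has degree $2k$, so the sum of $m+n$ over all lines is at most $2k$. It follows that
$$
m(e')\le k\quad\text{for every direction }e'. \tag{3.5}
$$
Choose a unit vector $a$ with $H(e)a=a$.

*Step 1: a product and a test polynomial.* Let $L$ be a large even integer, and let
$$
X(\theta)=\sum_{|l|<L}(1-|l|/L)e^{il\theta}\ge0
$$
be the Fejér kernel. On $\mathbb T^L$, set
$$
F_j=X(\theta_1)\cdots X(\theta_{j-1})\,(X(\theta_j)-1),\qquad
F_{\rm odd}=\sum_{j\text{ odd}}F_j,\qquad F_{\rm even}=\sum_{j\text{ even}}F_j,
$$
where $1\le j\le L$. Then
$$
F_{\rm odd}+F_{\rm even}=\prod_{j=1}^LX(\theta_j)-1 .
$$
The moduli of the Fourier coefficients of all the $F_j$ sum to at most $L^L$.

Let $g(\theta)=(1+\cos\theta)/2$, and define recursively
$$
P_{L+1}=(-1)^{L+1}/3,\qquad P_j=(-1)^j(1-g(\theta_j))+g(\theta_j)P_{j+1},\qquad P=P_1 .
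$$
By induction, $|P_j|\le1$ and $\int P_j=(-1)^j/3$. The polynomial $P$ has degree at most one in each variable, and the moduli of its coefficients sum to at most $L+1$.

Put $\gamma=\int gX=1-1/(2L)$. The difference $P-g(\theta_1)\cdots g(\theta_{j-1})P_j$ depends only on $\theta_1,\dots,\theta_{j-1}$, so it is orthogonal to $F_j$. Hence
$$
\int F_jP=(-1)^{j+1}\,\tfrac43\,\gamma^{j-1}\big(\gamma-\tfrac12\big).
$$
For odd $j$, this is at least $1/6$. Therefore
$$
\int F_{\rm odd}P\ge L/12. \tag{3.6}
$$

*Step 2: the frequencies.* Let $\lambda_1=L^{3L}$ and $\lambda_{j+1}=\lambda_j^{k+3}$. Put $e_j=a$ for odd $j$ and $e_j=e$ for even $j$. Let $\xi^{(j)}$ be a lattice point nearest to $\lambda_j^{k+2}e_j+\lambda_je_j^\perp$.

Say that $\xi$ has *level* $j$ if $\xi=\sum_{i\le j}l_i\xi^{(i)}$ with integers $|l_i|\le L$ and $l_j\ne0$. For large $L$, such a point satisfies
$$
|\xi-l_j(\lambda_j^{k+2}e_j+\lambda_je_j^\perp)|\le\lambda_j/2 .
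$$
Thus $|\xi|\asymp|l_j|\lambda_j^{k+2}$, and its angle with $\mathbb Re_j$ is $s\asymp\lambda_j^{-k-1}$. Using (2.1) and (3.5), we obtain
$$
s\lesssim\frac1{\lambda_1},\qquad |\xi|^ks^{k+1}\lesssim\frac{L^k}{\lambda_1},\qquad \frac{|\xi|}{|b(\xi)|}\lesssim(s|\xi|)^{-k}\lesssim\frac1{\lambda_1}. \tag{3.7}
$$

Substitute $\theta_j=\langle\xi^{(j)},x\rangle$, and regard $F_j$ and $P$ as functions on $\mathbb T^2$. No point of any level is zero, so the substitution preserves the integrals of all polynomials of degree at most $L$ in each variable. In particular, (3.6) remains true. Also $\|F_{\rm odd}+F_{\rm even}\|\le2$, because the product of the Fejér kernels is nonnegative and has mean one. The frequencies of $F_j$ have level $j$.

*Step 3: the image.* Define
$$
i\hat u=\frac{\langle a,\xi\rangle}{|\xi|^2}\hat F_{\rm odd},\qquad \hat w=-H(\xi)a\,\hat F_{\rm even}.
$$
Coefficient by coefficient, we have
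$$
\widehat{\nabla u}=(a+O(s))\hat F_{\rm odd},\qquad \hat w=-(a+O(s))\hat F_{\rm even}.
$$
By Lemma 2.2(b) and $n(e)\ge k+1$, we also have $|A\hat w|\lesssim|\xi|^ks^{k+1}|\hat F_{\rm even}|$.

Since $L^{L+k}/\lambda_1\to0$, summing over the coefficients and using (3.7) gives, as $L\to\infty$,
$$
\|\nabla u-aF_{\rm odd}\|+\|w+aF_{\rm even}\|+\|\mathcal Aw\|=o(1).
$$
Consequently, $\mathrm{MIC}_1(u)\le2+o(1)$.

For any $v$, we have $|b(\xi)||\hat v(\xi)|\le\|\mathcal A\nabla v\|$. By (3.6),
$$
\frac L{12}-o(1)\le\Big|\int\langle a,\nabla u\rangle P\Big|\le\|\nabla(u-v)\|+\|\mathcal A\nabla v\|\sum_{\xi\ne0,\ \hat P(\xi)\ne0}|\hat P(\xi)|\frac{|\xi|}{|b(\xi)|}.
$$
The last sum is $o(1)$ by (3.7). Hence $\mathrm{IC}_1(u)\ge L/12-o(1)$.

The frequencies of $u$ have modulus $\lesssim L\lambda_L^{k+2}\le\exp(\exp(CL))$. For a given large $N$, we can therefore take $L\asymp\log\log N$. This completes the proof of Theorem 3.1. ∎

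**Remark 3.1.** The rationality assumption in (iv) cannot be dropped. Suppose that a direction with $\delta(e)=\delta_*$ is irrational. Dirichlet's theorem gives infinitely many lattice points with $s\lesssim|\xi|^{-2}$, and (3.4) then yields $\Gamma(N)\gtrsim N^{2\delta_*}$ along a sequence. We do not determine the exact growth for irrational directions.

**Remark 3.2.** The proof of (i) does not use the lattice. It applies unchanged to $u\in L^2(\mathbb R^2)$, with the infima taken over tempered distributions and the Fourier identities holding almost everywhere.

## 4 Application to total variation regularizers

For $k=1$, the invariants can be read off immediately. All four cases of Theorem 3.1 occur.

| $\mathcal Aw$ | Model | $\delta_*$ | $n_*$ | Order of $\Gamma(N)$ |
|---|---|---|---|---|
| $\frac12(\nabla w+\nabla w^T)$ | ICTV and TGV [5, 8] | $0$ | $0$ | $1$ |
| $(\partial_1w_1,\partial_2w_2)$ | IC and MIC [2, 16] | $0$ | $1$ | $1$ |
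| $(\operatorname{div}w,\partial_1w_2)$ | | $0$ | $2$ | $\log\log N$ |
| $\operatorname{div}w$ | divergence models [7, 9] | $0$ | $\infty$ | $\log N$ |
| $\partial_1w_2+\partial_2w_1$ | shear model [7] | $1$ | $\infty$ | $N$ |

In the second and third rows, $b$ has no zero on the unit circle, and $\det A$ equals $\xi_1\xi_2$ and $\xi_1^2$, respectively. Thus a simple zero of the determinant costs only a constant, whereas this double zero costs $\log\log N$.

**Remark 4.1.** The unified model of [7] penalizes the curl, the divergence and the two shear components of $w$, with four nonnegative weights. Up to a constant factor, the determinant of any two of these four operators is $|\xi|^2$, $\xi_1\xi_2$ or $\xi_1^2-\xi_2^2$. If at least two weights are positive, then $m(e)+n(e)\le1$ for all $e$, and Theorem 3.1(i) applies. Hence, on the torus, each such model is equivalent to its infimal convolution counterpart, uniformly in $t$.

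The classification also decides when the two regularizers admit the same images.

**Corollary 4.1.** *Let $\delta_*=0$. The functionals $\mathrm{IC}_1$ and $\mathrm{MIC}_1$ have the same effective domain in $L^2(\mathbb T^2)$ if and only if $n_*\le k$. In particular, if $\mathcal A\nabla$ is elliptic, then $\operatorname{dom}\mathrm{MIC}_1=BV(\mathbb T^2)$ if and only if $n_*\le k$.*

*Proof.* Sufficiency is Theorem 3.1(i).

By weak-star compactness of bounded sets of measures, both seminorms are lower semicontinuous on $L^2$. Thus $\operatorname{dom}\mathrm{MIC}_1$ is a Banach space under the norm $\|\cdot\|_{L^2}+\mathrm{MIC}_1$. If $\mathrm{IC}_1$ is finite on this space, then Baire's theorem gives
$$
\mathrm{IC}_1(u)\le C\big(\|u\|_{L^2}+\mathrm{MIC}_1(u)\big).
$$
For $n_*>k$, the examples of Subsection 3.2 contradict this inequality. Indeed, they satisfy $\|u\|_{L^2}=o(1)$ in case (ii) and $\|u\|_{L^2}\lesssim\sqrt{\log N}$ in case (iii).

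If $\mathcal A\nabla$ is elliptic, then $m\equiv0$, so $\delta_*=0$ and $r$ is regular. Hence $(1-\chi)\xi r^T\in\mathcal B$, and $\nabla v$ is a measure whenever $\mathcal A\nabla v$ is one. Therefore $\operatorname{dom}\mathrm{IC}_1=BV(\mathbb T^2)$. ∎

## 5 The finite difference models

We now turn to the two regularizers used in [2, Section 5]. Their boundary conditions and directional weights are not covered by Theorem 3.1, so we give a direct argument.

On an $N_1\times N_2$ grid, let $D_1$ and $D_2$ be the forward differences in the two directions, set to zero at the last index. Put
$$
\Delta_i=D_i^TD_i,\qquad \mathcal Du=(D_1u,D_2u),\qquad L_1w=-(D_1^Tw_1,D_2^Tw_2).
$$
For $\omega\in\mathbb R_{++}^2$, let $\|y\|_{1,\omega}=\|(\omega_1y_1^2+\omega_2y_2^2)^{1/2}\|_1$, with the operations taken pixelwise. Given $\alpha_1,\alpha_2>0$ and $\omega,\omega'\in\mathbb R^2_{++}$, the two regularizers are
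$$
\begin{aligned}
\mathrm{IC}(u)&=\inf_v\big\{\alpha_1\|\mathcal D(u-v)\|_{1,\omega}+\alpha_2\|L_1\mathcal Dv\|_{1,\omega'}\big\},\\
\mathrm{MIC}(u)&=\inf_w\big\{\alpha_1\|\mathcal Du-w\|_{1,\omega}+\alpha_2\|L_1w\|_{1,\omega'}\big\}.
\end{aligned}
$$
Set
$$
\kappa_0=\frac{\omega_2}{\omega_1}\sqrt{\frac{\omega_1'}{\omega_2'}},\qquad \kappa=\max\{\kappa_0,1/\kappa_0\}.
$$

**Theorem 5.1.** *For every grid, all $\alpha_1,\alpha_2>0$ and every image $u$,*
$$
\mathrm{MIC}(u)\le\mathrm{IC}(u)\le2\sqrt2\,(1+\kappa^{1/3})\,\mathrm{MIC}(u).
$$
*For each fixed $\omega,\omega'$, the best constant valid for all grids and all $\alpha_1,\alpha_2$ is at least $\kappa^{1/3}/8$.*

*Proof.* By symmetry, assume $\kappa=\kappa_0$. Put $a_i=\alpha_1\sqrt{\omega_i}$ and $a_i'=\alpha_2\sqrt{\omega_i'}$, and choose the lengths
$$
s_1=\kappa^{-1/3}a_1'/a_1,\qquad s_2=\kappa^{1/3}a_2'/a_2 .
$$
Since $\kappa=a_2^2a_1'/(a_1^2a_2')$, they satisfy
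$$
a_js_i^2/s_j=a_i'\qquad\text{for }\{i,j\}=\{1,2\}. \tag{5.1}
$$

*Upper estimate.* As in the theory of $K$-functionals (cf. [11]), we smooth in one direction at a time. Let $Q_i=(\mathrm{Id}+s_i^2\Delta_i)^{-1}$. Operators acting in different directions commute. In the $\ell^1$ operator norm,
$$
\|Q_i\|\le1,\qquad \|D_iQ_i\|\le1/s_i,\qquad \|Q_iD_i^T\|\le1/s_i,\qquad \|s_i^2D_iQ_iD_i^T\|\le2. \tag{5.2}
$$
To verify this, extend the image by even reflection. Then $Q_i$ becomes convolution with the probability kernel $(1+4s_i^2)^{-1/2}\rho_i^{|l|}$, $l\in\mathbb Z$, for some $0<\rho_i<1$. The total variation of this kernel is $2(1+4s_i^2)^{-1/2}\le1/s_i$. This bounds $D_iQ_i$ on both $\ell^1$ and $\ell^\infty$, and gives the first three inequalities. The last follows from
$$
s_i^2D_iQ_iD_i^T=\mathrm{Id}-(\mathrm{Id}+s_i^2D_iD_i^T)^{-1},
$$
because $D_iD_i^T$ is symmetric and diagonally dominant with nonnegative diagonal.

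Given $w$, put
$$
\mu_i=D_iu-w_i,\qquad \nu_i=D_i^Tw_i,\qquad E_i=\|\mu_i\|_1/s_i+\|\nu_i\|_1 .
$$
We have $\Delta_iu=D_i^T\mu_i+\nu_i$ and $\mathrm{Id}-Q_i=s_i^2Q_i\Delta_i$. Hence (5.2) gives
$$
\|Q_i\Delta_iu\|_1\le E_i,\qquad \|(\mathrm{Id}-Q_i)u\|_1\le s_i^2E_i,\qquad \|D_i(\mathrm{Id}-Q_i)u\|_1\le2\|\mu_i\|_1+s_i\|\nu_i\|_1 .
$$
Take $v=Q_1Q_2u$. For $\{i,j\}=\{1,2\}$, we can write $u-v=(\mathrm{Id}-Q_i)u+Q_i(\mathrm{Id}-Q_j)u$. Therefore
$$
\|\Delta_iv\|_1\le E_i,\qquad \|D_i(u-v)\|_1\le2\|\mu_i\|_1+s_i\|\nu_i\|_1+s_j^2E_j/s_i .
$$
Using (5.1) and $a_is_i/a_i'=\kappa^{\pm1/3}$, we obtain
$$
\begin{aligned}
\mathrm{IC}(u)&\le\sum_i\big(2a_i\|\mu_i\|_1+a_is_i\|\nu_i\|_1+2a_i'E_i\big)\\
&\le2(1+\kappa^{1/3})\sum_i\big(a_i\|\mu_i\|_1+a_i'\|\nu_i\|_1\big).
\end{aligned}
$$
The last sum is at most $\sqrt2$ times the objective defining $\mathrm{MIC}(u)$. Taking the infimum over $w$ proves the estimate.

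*Lower estimate.* For $N_1,N_2\ge2$, take
$$
u(l_1,l_2)=\prod_{i=1}^2\cos\frac{\pi(l_i-1/2)}{N_i},\qquad \lambda_i=2\sin\frac{\pi}{2N_i}.
$$
Then
$$
\Delta_iu=\lambda_i^2u,\qquad \|u\|_\infty\le1,\qquad \|D_iu\|_\infty\le\lambda_i,\qquad \|u\|_2^2=N_1N_2/4 .
$$
The choice $w=(0,D_2u)$ gives
$$
\mathrm{MIC}(u)\le N_1N_2(a_1\lambda_1+a_2'\lambda_2^2).
$$
For every $v$, we have
$$
\|u\|_2^2=\frac{\langle D_2u,D_2(u-v)\rangle}{\lambda_2^2}+\frac{\langle u,\Delta_1v\rangle}{\lambda_1^2}\le\frac{\|D_2(u-v)\|_1}{\lambda_2}+\frac{\|\Delta_1v\|_1}{\lambda_1^2}.
$$
It follows that
$$
\frac{\mathrm{IC}(u)}{\mathrm{MIC}(u)}\ge\frac{\min\{a_2\lambda_2,\,a_1'\lambda_1^2\}}{4(a_1\lambda_1+a_2'\lambda_2^2)}. \tag{5.3}
$$
The ratio $s_1/s_2$ depends only on $\omega$ and $\omega'$. Let $N_1,N_2\to\infty$ with $N_1/N_2\to s_1/s_2$, and choose $\alpha_2/\alpha_1$ so that $\lambda_1s_1=1$. Then $\lambda_2s_2\to1$. Since
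$$
\frac{a_1}{s_1}=\frac{a_2'}{s_2^2}=\kappa^{1/3}\frac{a_1^2}{a_1'},\qquad \frac{a_2}{s_2}=\frac{a_1'}{s_1^2}=\kappa^{2/3}\frac{a_1^2}{a_1'},
$$
the right-hand side of (5.3) tends to $\kappa^{1/3}/8$. ∎

**Remark 5.1.** The experiments in [2] use $\omega=\omega'=(1,1)$. For these weights, the two regularizers differ by a factor of at most $4\sqrt2$, for every image size and all regularization parameters. The same holds for the optimal values of the two denoising problems. The theorem does not assert that their minimizers are close.

**Remark 5.2.** The competitor $v=Q_1Q_2u$ does not depend on $w$, and it is computed by tridiagonal solves. Its cost therefore approximates both regularizers within the factor of Theorem 5.1, using a number of operations linear in the number of pixels.

## References

[1] S. R. Becker, P. L. Combettes, An algorithm for splitting parallel sums of linearly composed monotone operators, with applications to signal recovery, *J. Nonlinear Convex Anal.* 15 (2014).

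[2] R. I. Boţ, C. Hendrich, Solving monotone inclusions involving parallel sums of linearly composed maximally monotone operators, arXiv:1306.3191.

[3] J. Bourgain, Some consequences of Pisier's approach to interpolation, *Israel J. Math.* 77 (1992).

[4] K. Bredies, M. Holler, Higher-order total variation approaches and generalisations, arXiv:1912.01587.

[5] K. Bredies, K. Kunisch, T. Pock, Total generalized variation, *SIAM J. Imaging Sci.* 3 (2010).

[6] K. Bredies, T. Valkonen, Inverse problems with second-order total generalized variation constraints, arXiv:2005.09725.

[7] E.-M. Brinkmann, M. Burger, J. S. Grah, Unified models for second-order TV-type regularisation in imaging: a new perspective based on vector operators, arXiv:1802.01895.

[8] A. Chambolle, P.-L. Lions, Image recovery via total variation minimization and related problems, *Numer. Math.* 76 (1997).

[9] T. F. Chan, S. Esedoglu, F. Park, A fourth order dual method for staircase reduction in texture extraction and image restoration problems, *Proc. IEEE ICIP* (2010).

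[10] E. Davoli, I. Fonseca, P. Liu, Adaptive image processing: first order PDE constraint regularizers and a bilevel training scheme, arXiv:1902.01122.

[11] H. Johnen, K. Scherer, On the equivalence of the $K$-functional and moduli of continuity and some applications, *Lecture Notes in Math.* 571, Springer, 1977.

[12] K. Kazaniecki, M. Wojciechowski, On Bernstein type quantitative estimates for Ornstein non-inequalities, arXiv:2206.13666; see also arXiv:1406.7319.

[13] R. Latała, $L_1$-norm of combinations of products of independent random variables, *Israel J. Math.* 203 (2014).

[14] D. Ornstein, A non-inequality for differential operators in the $L_1$ norm, *Arch. Rational Mech. Anal.* 11 (1962).

[15] G. Pisier, Interpolation between $H^p$ spaces and non-commutative generalizations I, *Pacific J. Math.* 155 (1992).

[16] S. Setzer, G. Steidl, T. Teuber, Infimal convolution regularizations with discrete $\ell_1$-type functionals, *Commun. Math. Sci.* 9 (2011).
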